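# The worst-case price of a deterministic covering-packing duality for permutation-invariant distortion functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a source which is uniform on a type class, and a permutation-invariant distortion function with rate-distortion function $R(D)$. Agarwal and Mitter established a randomized covering-packing duality in this setting and left its deterministic form open. If a ball may contain $L$ codewords, a standard argument gives deterministic packings of rate $R(D)-(\log|\mathcal Y|-R(D))/L$, where $\mathcal Y$ is the output alphabet.

Matching converses are proved for one non-additive distortion function, the empirical conditional entropy. For the uniform binary source and three output letters, the loss is of order $1/L$ for every $0<D<1$. Thus, on a fixed finite channel, every code with rate within $\epsilon$ of $R(D)$ needs lists of size $\Omega(1/\epsilon)$. For the uniform source on $\{0,1\}^m$, with the same output alphabet and $0<D<m$, the best rate lies between $R(D)-D/L$ and $\max\{1,\,R(D)-(D-24)/L\}$ for every $L$. In this second example, the random code of Agarwal and Mitter also has the best possible error exponent at all positive rates between $R(D)-D+5$ and $R(D)$.

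## 1 Introduction

Given finite alphabets $\mathcal X$ and $\mathcal Y$, a source $U$ which is uniform on the set $\mathcal U^n$ of sequences of type $p_X$, and a permutation-invariant distortion function. The ball $B(y)$ around $y\in\mathcal Y^n$ consists of those $u\in\mathcal U^n$ which are within distortion $nD$ of $y$.

Two deterministic problems arise:

- *Covering problem:* cover $\mathcal U^n$ with as few balls as possible. The rate needed is $R(D)$.
- *Packing problem:* choose as many codewords in $\mathcal U^n$ as possible, with at most $L$ of them in any ball. Denote the best rate by $C_L$. This is communication with zero error and lists of size $L$ over every channel which keeps each $u\in\mathcal U^n$ within distortion $nD$.

Agarwal and Mitter [1] showed that the rate $R(D)$ is achievable in the packing problem if codewords are random and a vanishing error is allowed. They left open how the duality should be stated without randomness. A standard expurgation argument (Theorem 1) gives one answer:

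$$R(D)-\frac{\log|\mathcal Y|-R(D)}{L}\ \le\ C_L\ \le\ R(D). \tag{1}$$

The question studied here is how far (1) can be improved for the class of distortion functions in [1].

The answer comes from the *equivocation distortion*, which is $n$ times the empirical conditional entropy of $u$ given $y$. It is permutation invariant but not additive. Three statements are proved about it:

- The order $1/L$ in (1) is exact for every source, provided $0<R(D)<H(f(X))$ for some function $f$ with fewer than $|\mathcal Y|$ values (Theorem 2). Two input letters and three output letters are enough.
- For the uniform source on $\mathcal X=\mathcal Y=\{0,1\}^m$, the numerator in (1) is exact to within 24 bits whenever $C_L>1$ (Theorem 3). This holds for all $m$, $D$ and $L$ at once.
- For the same source and alphabets, the error exponent of the random code in [1] is optimal at positive rates between $R(D)-D+5$ and $R(D)$ (Theorem 4).

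The first two converses are roughly the following. By averaging, a sequence $z$ is found which is correlated with many codewords. It is chosen so that each of these codewords occasionally has a letter which is *rare* given $z$. Some output letters are left unused by $z$. After $L+1$ codewords have been picked, the unused letters are spent on describing their rare letters. This brings the centre closer to every one of them by an amount of order $1/L$.

The proofs are in Section 4, and the intuition is in Appendix A.

## 2 Literature Survey

That lists of size $O(1/\epsilon)$ suffice at a gap $\epsilon$ from capacity is classical; see Elias [2] for Hamming distortion and Sarwate and Gastpar [3] for arbitrarily varying channels. Agarwal, Sahai and Mitter [4, Section VI] sketch the argument for additive distortion functions. Theorem 1 is this argument, and no novelty is claimed for it.

Converses for arbitrary codes are weaker. For Hamming distortion at a fixed level, Blinovsky [5] proved that lists of size $\Omega(\log(1/\epsilon))$ are needed, and this is still the bound tabulated in [7]. Guruswami and Narayanan [6] proved $\Omega(1/\epsilon)$ for random codes. They also proved $\Omega(1/\sqrt\epsilon)$ for binary codes under the stricter average-radius criterion, and this was recently raised to $\Omega(1/\epsilon)$ [7]. The present paper concerns arbitrary codes under the ordinary criterion, where every member of the list has to lie in the ball.

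A loss of order $1/L$ is known when the channel is not both fixed and finite. In Guruswami and Vadhan [8], the distortion level approaches the zero-rate point as $L$ grows. In the generalized Singleton bound of Shangguan and Tamo [9], the alphabet has to grow with $L$. In Blachman and Few [10], the centre of the ball is real-valued. The present author knows of no earlier example in which the finite alphabets, the distortion function and the distortion level are all fixed.

Several ingredients are borrowed. The averaging step is that of the Elias–Bassalygo bound. Ramsey's theorem is used to make a list homogeneous in [5] and in Zhang, Budkuley and Jaggi [11]. The choice among random subsets in the proof of Theorem 3 resembles rejection sampling in channel simulation [12]. The decoy in Theorem 4 is a form of the symmetrization used for arbitrarily varying channels. Lomnitz and Feder [13] use empirical mutual information, with randomized codes, as the rate of a channel which has no model.

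## 3 Notation and definitions

Logarithms and information quantities are to base 2 unless stated otherwise, and $h$ is the binary entropy function. The block-length $n$ runs over the integers for which $np_X$ is integral, and is taken to be large. Constants in $O(\cdot)$ never depend on $n$ or $L$.

$I(P)$ is the mutual information of a joint distribution $P$. For sequences, $I(u;y)$ and $H(u|y)$ are computed from the joint type. $V_q$ is uniform on the sequences of type $q$.

Two standard facts about types [14] will be used.

*Rounding:* A distribution on $\mathcal X\times\mathcal Z$ with marginal $p_X$ is within $O(1/n)$ of a joint type with marginal $p_X$. Such a change alters mutual information by $O(n^{-1}\log n)$.

*Averaging:* Let $P$ be a joint type with marginals $p_X$ and $q$. For $u\in\mathcal U^n$ and $z$ of type $q$,

$$\Pr\big((U,z)\text{ has type }P\big)=\Pr\big((u,V_q)\text{ has type }P\big)=2^{-nI(P)+O(\log n)}. \tag{2}$$

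Hence, given $M$ codewords, some $z$ has joint type $P$ with at least $M2^{-nI(P)-O(\log n)}$ of them.

For a permutation-invariant distortion function $d^n$, define

$$B(y)=\{u\in\mathcal U^n: d^n(u,y)\le nD\},\qquad \frac1{\beta_n}=\max_y\Pr\big(U\in B(y)\big).$$

It is assumed that some ball is non-empty. Let $q^*$ be the type of a maximizing $y$. The symmetry identity of [1] states that

$$\Pr\big(u\in B(V_{q^*})\big)=1/\beta_n\quad\text{for every }u\in\mathcal U^n. \tag{3}$$

Let $N_n$ be the least number of balls which cover $\mathcal U^n$. Any $M$ balls cover probability at most $M/\beta_n$. By (3), $M$ independent centres of type $q^*$ leave on average at most $|\mathcal X|^ne^{-M/\beta_n}$ sequences uncovered. Therefore $\beta_n\le N_n\le 1+n\beta_n\ln|\mathcal X|$, and the rate-distortion function $R^P_U(D)$ of [1] is

$$R(D)=\limsup_n \tfrac1n\log\beta_n .$$

An *$L$-packing* is a family of codewords in $\mathcal U^n$, counted with multiplicity, with at most $L$ members in any ball. Its largest possible size is $M_n(L)$, and

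$$C_L=\limsup_n\tfrac1n\log M_n(L).$$

The *equivocation distortion* is $d^n(u,y)=nH(u|y)$. Its balls are

$$B(y)=\{u\in\mathcal U^n: I(u;y)\ge R\},\qquad R=H(X)-D.$$

If $0<R<H(f(X))$ for some $f:\mathcal X\to\mathcal Y$, then

$$\log\beta_n=nR+O(\log n),\quad\text{so that } R(D)=R. \tag{4}$$

Indeed, a ball is a union of polynomially many joint types with $I(P)\ge R$. By continuity and rounding, one joint type has $R\le I(P)\le R+O(n^{-1}\log n)$. Now (2) gives (4).

## 4 Deterministic covering-packing duality

**Theorem 1.** *For every permutation-invariant distortion function and every $L\ge1$,*

$$\tfrac14\,\beta_n\big(\beta_n/|\mathcal Y|^n\big)^{1/L}\ \le\ M_n(L)\ \le\ L\beta_n .$$

*In particular, (1) holds.*

*Proof.* By (3), $B(V_{q^*})$ contains on average a fraction $1/\beta_n$ of the codewords. This gives the upper bound.

For the lower bound, put $x=\beta_n(\beta_n/|\mathcal Y|^n)^{1/L}$. It may be assumed that $x\ge1$. Draw $M=\lfloor x\rfloor$ codewords independently and uniformly. The expected number of sets of $L+1$ codewords which share a ball is at most

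$$\frac{|\mathcal Y|^n(M/\beta_n)^{L+1}}{(L+1)!}\le \frac M2 .$$

For some realization, deleting one codeword from each such set leaves at least $M/2\ge x/4$. ∎

**Theorem 2.** *Let $d$ be the equivocation distortion and $R=H(X)-D$. Assume that $0<R<H(f(X))$ for some function $f$ with at most $|\mathcal Y|-1$ values. Then there is a $c>0$ such that, for all large $n$ and all $L\ge1$,*

$$\log M_n(L)\le nR-\frac{cn}{L}+\log L+O(\log n). \tag{5}$$

*In particular, $R(D)-C_L=\Theta(1/L)$.*

Note that the assumption holds for the uniform binary source with $|\mathcal Y|=3$ and any $0<D<1$. Note also that $L$ may grow with $n$. By Theorems 1 and 2, under this assumption, $M_n(L)\ge N_n/n^{O(1)}$ if and only if $L=\Omega(n/\log n)$.

*Proof.* Put $\ell=L+1$. Regard $f$ as a map into $\mathcal Y\setminus\{\star\}$, where $\star$ is a spare output letter. Let $z_0$ and $z_1$ be two values of $f(X)$ with positive probability. Let $a$ be a letter with $p_X(a)>0$ and $f(a)=z_1$.

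*Choice of the first centre:*

Let $Z$ equal $f(X)$ with probability $t$ and $z_1$ otherwise. In the law of $(X,Z)$, move mass $\nu$ from $(a,z_1)$ to $(a,z_0)$, and call the result $P_{t,\nu}$. Then $P_{t,\nu}(a,z_0)=\nu$.

Since $I(P_{0,0})=0$ and $I(P_{1,0})>R$, there are $t_0>0$ and $\gamma>0$ such that

- $\gamma\le p_X(a)$ and $4\gamma\le t_0\Pr(f(X)=z_0)$;
- $I(P_{t_0,\nu})<R-\gamma$ and $I(P_{1,\nu})>R$ for all $\nu\le\gamma$.

These constants do not depend on $\ell$. By continuity, choose $t\in[t_0,1]$ with

$$I(P_{t,\gamma/\ell})=R-\frac{\gamma}{2\ell}.$$

Round each entry $(x,z)$ with $z\ne z_1$ down to a multiple of $1/n$, adding the remainder to $(x,z_1)$. The resulting joint type $P$ satisfies

$$\frac\gamma\ell-\frac1n\le P(a,z_0)\le\frac\gamma\ell,\qquad P(z_0)\ge2\gamma,\qquad I(P)=R-\frac\gamma{2\ell}+O\Big(\frac{\log n}{n}\Big).$$

*Use of the spare letter:*

Suppose that $\ell$ codewords all have joint type $P$ with a sequence $z$. Mark each position where $z$ has the letter $z_0$ and at least one of these codewords has the letter $a$. At most $\gamma n$ positions are marked, which is at most half of the positions carrying $z_0$. Let $y$ be $z$ with $\star$ written in the marked positions.

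*Calculation:*

Let $u$ be any one of the $\ell$ codewords. Since $z$ is a letterwise function of $y$,

$$I(u;y)=I(P)+I(u;y|z).$$

The last term is an average of relative entropies, one for each pair of letters of $u$ and $z$. Given the pair $(a,z_0)$, the letter of $y$ is $\star$ with certainty. Given $z_0$ alone, it is $\star$ with probability at most $1/2$. So this pair contributes at least $P(a,z_0)$ bits, and

$$I(u;y)\ge R+\frac\gamma{2\ell}-O\Big(\frac{\log n}n\Big). \tag{6}$$

*Conclusion:*

If $n/\ell$ exceeds a large enough multiple of $\log n$, then (6) puts all $\ell$ codewords in $B(y)$. In an $L$-packing, therefore, no $z$ has joint type $P$ with more than $L$ codewords. Averaging gives (5) with $c=\gamma/4$.

Otherwise $n/L=O(\log n)$, and (5) follows from $M_n(L)\le L\beta_n$. ∎

**Theorem 3.** *Let $\mathcal X=\mathcal Y=\{0,1\}^m$, let $p_X$ be uniform, let $d$ be the equivocation distortion, and let $0<D<m$. Then $R(D)=m-D$, and for every $L\ge1$,*

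$$R(D)-\frac DL\ \le\ C_L\ \le\ \max\Big\{1,\ R(D)-\frac{D-24}{L}\Big\}.$$

Thus, for $0<\epsilon<R(D)-1$, the least $L$ with $C_L\ge R(D)-\epsilon$ lies between $(D-24)/\epsilon$ and $\lceil D/\epsilon\rceil$.

*Proof.* Put $R=m-D$ and $\ell=L+1$. The lower bound follows from (1) and (4). The upper bound is immediate if $C_L\le1$ or $D\le24$. So assume $D>24$, and fix $r$ with $1<r<C_L$. Then $m-r>24$. Define

$$k=\lfloor2^{m-r-4}\rfloor\ge2^{20},\qquad \kappa=\ln k,\qquad \mu=\min\{\ell,\kappa^2\},\qquad \nu=\mu/\ell .$$

*Choice of the first centre:*

Let $\rho=r-1+h(\nu)$, which lies in $(0,r]$. Let $J$ be independent of $X$, with values in $\{\lfloor\rho\rfloor,\lfloor\rho\rfloor+1\}$ and mean $\rho$. Let $Z$ be the string formed by the first $J+1$ bits of $X$, with its last bit flipped with probability $\nu$. Then

$$I(X;Z)=\rho+1-h(\nu)=r,$$

and $Z$ takes at most $6\cdot2^r$ values.

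Call a letter of $\mathcal X$ *rare* given $Z=z$ if it begins with $z$ with the last bit flipped. There are $w=2^{m-J-1}\ge k$ rare letters, and each has conditional probability $\nu/w$.

*Extraction of an exchangeable list:*

Take $L$-packings whose rates tend to $C_L$ along a subsequence of block-lengths. Round the law of $(X,Z)$ to a joint type. Since $r<C_L$, averaging gives sequences $z^n$ such that the number of codewords having this joint type with $z^n$ tends to infinity.

Order these codewords, and fix an integer $g$. Colour each increasing $g$-tuple by its joint type with $z^n$, using finitely many cells of total-variation diameter at most $1/g$. By Ramsey's theorem, for large $n$ there are $2g$ codewords all of whose increasing $g$-tuples have the same colour.

Read $z^n$ and these $2g$ codewords at a uniformly random position. Let $g\to\infty$ and $n\to\infty$ along a subsequence on which all finite-dimensional laws converge. The limit is an infinite sequence $(Z,X_1,X_2,\dots)$ in which each $(X_j,Z)$ has the law of $(X,Z)$.

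Any indices $i_1<\dots<i_j\le g$ form the beginning of an increasing $g$-tuple in $\{1,\dots,2g\}$. Hence $(Z,X_{i_1},\dots,X_{i_j})$ has the same law as $(Z,X_1,\dots,X_j)$.

Ryll-Nardzewski's theorem [15, Theorem 1.1] states that an infinite random sequence which has the same law as each of its subsequences is exchangeable. So $(X_1,\dots,X_\ell)$ is exchangeable given each value of $Z$.

*Use of the spare letters:*

Fix a value of $Z$. Let $P$ be the conditional law of $X$, and let $\Lambda$ be the set of rare letters. For $s=1,\dots,k$, put

$$a_s=\frac1\mu\max\Big\{0,\ \ln\frac{s^2}{k}\Big\}\le\frac\kappa\mu .$$

Let $A_1,\dots,A_k$ be independent, uniformly random subsets of $\Lambda$ with

$$|A_s|=\min\{w,\ \lceil we^{-a_s}+2\mu\rceil\}.$$

For $t=\pm3/\kappa$, put $F(t)=1+\nu(e^t-1)$ and define the probability distribution

$$Q_{s,t}(x)=\frac{P(x)}{F(t)}\times\begin{cases}1,&x\notin\Lambda,\\ e^t\,w/|A_s|,&x\in A_s,\\ 0,&x\in\Lambda\setminus A_s.\end{cases}$$

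For $x_1,\dots,x_\ell$ in the support of $P$, let

$$G=\max_{s,t}\ \sum_{j=1}^\ell\ln\frac{Q_{s,t}(x_j)}{P(x_j)} .$$

It will be shown that, for every such tuple,

$$\mathbb E\,G\ge\kappa-13, \tag{7}$$

where the expectation is over the subsets.

*Calculation:*

Let $N$ be the number of indices $j$ with $x_j\in\Lambda$, and put $\delta=|N-\mu|/\kappa$. Either $\mu=\kappa^2$, or else $\nu=1$ and $N=\mu$. In both cases,

$$|Na_s-\mu a_s|\le\delta\quad\text{for all }s. \tag{8}$$

Give $t$ the sign of $N-\mu$. Since $e^t-1\le t+t^2$ for $|t|\le1$,

$$tN-\ell\ln F(t)\ \ge\ t(N-\mu)-\mu t^2\ \ge\ 3\delta-9 .$$

Let $\sigma$ be the largest $s$ such that $A_s$ contains all the rare letters of the tuple. It exists because $A_s=\Lambda$ for $s\le\sqrt k$. Then

$$G\ge3\delta-9+N\ln\frac{w}{|A_\sigma|}. \tag{9}$$

If $N>2\mu$, then $\delta>\kappa$ and (7) follows. Assume from now on that $N\le2\mu$.

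- *The size of $A_\sigma$:* As a function of $\mu$, the quantity $5\mu^2k^{1/\mu}$ first decreases and then increases. Its values at $\mu=2$ and $\mu=\kappa^2$ are $20\sqrt k$ and $5\kappa^4e^{1/\kappa}$. Both are at most $k$, because $k\ge2^{20}$. Hence
$$N\ln\frac w{|A_s|}\ \ge\ Na_s-\frac{2\mu(2\mu+1)k^{1/\mu}}{w}\ \ge\ Na_s-1 .$$
Together with (8) and (9), this gives
$$G\ge\kappa+2\delta-10-2\ln(k/\sigma). \tag{10}$$

- *The law of $\sigma$:* For $s\ge\sqrt k$, the set $A_s$ contains the at most $N\le2\mu$ given letters with probability at least $e^{-Na_s}$. By (8), this is at least $e^{-\delta}k/s^2$.

  Let $v\ge2$ and $s_0=\lceil k/v\rceil$. The event $k/\sigma>v$ is impossible if $s_0\le\sqrt k$. Otherwise $s_0\le2k/v$, and so
$$\sum_{s=s_0}^k \frac k{s^2}\ \ge\ \frac k{s_0}-1\ \ge\ \frac v2-1 .$$
By independence, $\Pr(k/\sigma>v)\le\exp\big(-e^{-\delta}(v/2-1)\big)$. Integration over $v$ gives $\mathbb E(k/\sigma)\le2+2e^\delta\le4e^\delta$.

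By Jensen's inequality, $\mathbb E\ln(k/\sigma)\le\delta+\ln4$. Substitution in (10) proves (7).

*Conclusion:*

For each value $z$ of $Z$, average (7) over the conditional law of $(X_1,\dots,X_\ell)$. Fix subsets for which the mean of $G$ is at least $\kappa-13$.

Let $S$ be the first maximizing pair $(s,t)$ in some fixed order. It is a symmetric function of the tuple, so by exchangeability all the triples $(X_j,Z,S)$ have the same law. By non-negativity of relative entropy, with the expectation taken given $Z=z$,

$$\ell\,I(X_j;S|Z=z)\ \ge\ \ell\,\mathbb E\log\frac{Q_S(X_j)}{P(X_j)}\ \ge\ \frac{\kappa-13}{\ln2}\ \ge\ m-r-24 .$$

The last step uses $\log k\ge m-r-5$.

The pair $Y=(Z,S)$ takes at most $6\cdot2^r\cdot2k\le2^m$ values, so it can be regarded as a letter of $\mathcal Y$. For every $j\le\ell$,

$$I(X_j;Y)\ge r+\frac{m-r-24}{L+1}. \tag{11}$$

Apply the function which defines $Y$, position by position, to $z^n$ and the first $\ell$ extracted codewords. On arguments of probability zero it may be defined arbitrarily. This gives a sequence $y$ whose joint type with each of these codewords tends to the law of $(X_1,Y)$.

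If the right side of (11) exceeded $R$, then $B(y)$ would eventually contain $L+1$ codewords. So it is at most $R$, which rearranges to

$$r\le R-\frac{D-24}{L}.$$

Letting $r$ increase to $C_L$ completes the proof. ∎

The last theorem returns to the randomized codes of [1]. Let $\mathcal B$ be the set of channels whose output is always within distortion $nD$ of the input when the input is in $\mathcal U^n$. Consider codes with $2^{\lfloor nr\rfloor}$ equally likely messages and unlimited shared randomness. Let $\varepsilon_n(r)$ be the least error probability which such a code can guarantee over all of $\mathcal B$.

**Theorem 4.** *In the setting of Theorem 3, if $\max\{0,\,R(D)-D+5\}<r<R(D)$, then*

$$\lim_n-\tfrac1n\log\varepsilon_n(r)=R(D)-r,$$

*and this exponent is attained by the random code of [1].*

Note that $\varepsilon_n(r)=0$ for large $n$ when $0<r<R(D)-D$, by Theorem 1. So the exponent is determined at all positive rates below $R(D)$, outside an interval of length 5.

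*Proof.* Put $R=R(D)$ and $M=2^{\lfloor nr\rfloor}$. The code of [1] draws its codewords independently and decodes to the unique codeword in $B(y)$. Its error probability is at most $M/\beta_n$, which has exponent $R-r$.

For the converse, it suffices to give one channel in $\mathcal B$ on which no deterministic code does better.

*Construction of the channel:*

Choose $0<\rho<r$ and $R<R'<m$ with $2R'-\rho+5\le m$. By the assumption on $r$, they can be taken arbitrarily close to $r$ and $R$.

Let $\tau$ be uniform on $[0,1)$ and independent of $X$. Let $Z$ be the first $\lfloor\rho+\tau\rfloor$ bits of $X$. Let $S$ be the following bits, up to position $\lfloor R'+\tau\rfloor$. Then $I(X;Z)=\rho$ and $I(X;Z,S)=R'$.

The alphabets satisfy $|\mathcal Z|\le3\cdot2^\rho$ and $|\mathcal S|\le3\cdot2^{R'-\rho}$, so $\mathcal Z\times\mathcal S\times\mathcal S$ embeds in $\mathcal Y$. Round the law of $(X,Z,S)$ to a joint type $P$. Let $T(z)$ be the set of sequences $s$ such that $(z,s)$ has type $P_{ZS}$.

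On input $u\in\mathcal U^n$, the channel draws $(z,s)$ uniformly subject to $(u,z,s)$ having type $P$. It then draws a decoy $s'$ uniformly from $T(z)$. It outputs $(z,s,s')$ or $(z,s',s)$ with equal probability. All inputs outside $\mathcal U^n$ produce one fixed output. Since $R'>R$, this channel is in $\mathcal B$.

*Error analysis:*

If at least half of the codewords are outside $\mathcal U^n$, the error probability is at least $1/2-1/M$. Assume the contrary.

Call a message *compatible* with $z$ if its codeword has joint type $P_{XZ}$ with $z$. Given $z$ and a compatible message $i$, the sequence $s$ is uniform on a set $T_i\subseteq T(z)$. By the usual estimates for conditional type classes, the relative size of $T_i$ is

$$\pi=2^{-n(R'-\rho)+O(\log n)},$$

the same for all $i$ and $z$.

Let $i$ and $j$ both be compatible with $z$, and condition on $z$. Under either message, the last two components of the output have density at least $1/(2\pi)$ on $T_i\times T_j$, relative to the uniform law on $T(z)^2$. This set has measure $\pi^2$. So the two conditional error probabilities add up to at least $\pi/2$.

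Let $K_0$ be the number of sequences of type $P_Z$, and let $K_1$ be the number compatible with a given codeword in $\mathcal U^n$. By (2), $K_0/K_1=2^{n\rho+O(\log n)}=o(M)$.

For each $z$, split the compatible messages into couples, leaving out at most one. In total there are at least $(MK_1/2-K_0)/2\ge MK_1/8$ couples. Each compatible pair of a message and a sequence $z$ has probability $1/(MK_1)$. The error probability is therefore at least $\pi/16$.

Letting $\rho\to r$ and $R'\to R$ completes the proof. ∎

## 5 Discussion and recapitulation

The duality of [1] has a deterministic form in which balls may contain $L$ codewords. For the class of permutation-invariant distortion functions, the price $(\log|\mathcal Y|-R(D))/L$ has the right order, and on the alphabets $\{0,1\}^m$ its numerator cannot in general be reduced by more than 24 bits. No attempt was made to optimize this number.

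The equivocation distortion is the natural worst case. Suppose that $u\in B(y)$ for some permutation-invariant distortion function. Then $B(y)$ contains every sequence having the same joint type with $y$. By (2),

$$I(u;y)\ge \tfrac1n\log\beta_n-O(n^{-1}\log n).$$

So, up to a vanishing change of level, every such ball lies inside an equivocation ball of the same rate.

There is also a consequence for additive distortion functions. The channel codebook of [1] does not depend on the distortion function, and the same may be asked of a deterministic codebook. Take the source and alphabets of Theorem 3, and fix $0<R<m$. Suppose that one sequence of codebooks is eventually an $L$-packing for every additive distortion function and level at which the rate-distortion function is at least $R$. Then its rate is at most

$$\max\Big\{1,\ R-\frac{m-R-24}{L}\Big\}.$$

To see this, note first that the rate is at most $R$, by Theorem 1 for Hamming distortion. If the rate exceeded the displayed bound, the proof of Theorem 3 would give a $Y$ with $H(X_1|Y)<m-R$. Take $d(x,y)=-\log Q(x|y)$, where $Q$ is a strictly positive, close approximation of the law of $X_1$ given $Y$, and take the level $m-R$. These balls lie inside the equivocation balls, so the rate-distortion function is at least $R$. Yet one of them contains $L+1$ codewords for infinitely many $n$.

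The restriction to non-additive distortion functions, or to codebooks which serve many additive ones, is a real one. The joint types used above change with $L$. No lower bound of order $1/L$ is proved here for a single fixed additive distortion function, such as Hamming distortion.

## Appendix A. Intuitive explanation of the price

This appendix is informal and is not used in the proofs.

A centre carries $m$ bits in each position. Against a code of rate $r$, about $r$ of these bits can be made to describe many codewords at once. If the other $m-r$ bits could be shared equally among $L+1$ codewords, each would have mutual information

$$r+\frac{m-r}{L+1}$$

with the centre. Setting this equal to $R(D)$ gives exactly the left side of (1).

The obvious way to share is to assign each position to one codeword. But the centre would then have to name that codeword, and a fixed alphabet cannot hold $L+1$ names when $L$ is large.

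Rare letters remove the need for names. In a typical position only about $\mu$ members of the list have a rare letter, and $\mu$ stays bounded as $L$ grows. The centre says: "whoever has a rare letter here has one in $A_s$." This costs the other codewords almost nothing. Choosing $A_s$ from about $2^{m-r}$ candidates gives those $\mu$ codewords about $m-r$ bits in total, and over the whole block each codeword receives an equal share.
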